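\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Exp}{Exp}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{A slow-to-start traffic model solved with stopwatches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the slow-to-start model of C\'aceres, Ferrari and Pechersky, cars on the
line have speed $0$ or $1$, never overtake, and need an exponential time of
mean $1$ to start once the road ahead is clear. Those authors proved that if
the cars are initially at rest at the points of a Poisson process of rate
$\lambda<1$, then each car stops finitely often and the final relative
positions are again Poisson of rate $\lambda$. We give a short,
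self-contained proof. Each car gets a stopwatch with Poisson marks on its dial,
which runs only while the car is at rest. The final relative position of a car
is then its first mark beyond the final relative position of the car ahead.
The theorem follows from this pathwise rule, the law of large numbers and an
elementary identity for exponential variables.
\end{abstract}

\section{Introduction}

Probabilistic traffic models have been much studied since the cellular
automaton of Nagel and Schreckenberg \cite{NS}. A \emph{slow-to-start} rule
accounts for the time a driver loses in leaving a jam; see Gray and Griffeath
\cite{GG}. C\'aceres, Ferrari and Pechersky \cite{CFP} proposed a version in
continuous space and time and solved it for Poisson initial positions of
density $\lambda<1$. Ferrari and Rolla \cite{FR} described the regimes
$\lambda\ge1$, and Shneer and Stolyar \cite{SS} discussed a discrete analogue.

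The theorem of \cite{CFP} says that for $\lambda<1$ each car eventually travels
freely, and that the free cars recover the Poisson law. Its proof builds the
array of arrival and departure times of all cars at all initial positions, and
extracts service times from it by locating the last blocking of each car. It
then cuts the traffic into cycles, matches them with the workload cycles of an
$M/M/1$ queue, makes both processes stationary by size biasing \cite{Th}, and
applies Burke's theorem \cite{Bu}. Ferrari and Rolla encode the same array by
coalescing reflected walks. This gives another proof that jams dissolve; for
the Poisson limit they return to the queue of \cite{CFP} and its known output.

Our tool is a different way to generate the waiting times. Car $i$ carries a
stopwatch, set initially to its position $y_i$ and running only while the car
is at rest. The dial has a Poisson set $M_i\subset(y_i,\infty)$ of marks, and an
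unblocked car starts when its stopwatch reaches a mark. The last reading $s_i$
is the final relative position of the car, and a few deterministic lines give
\[
  s_i=\min\{p\in M_i:\ p>s_{i-1}\}.
\]
So there is no need to know where, when or how often the car was blocked. The
proof uses no arrays, cycles, size biasing or auxiliary walks, and it quotes no
theorem about queues. Basic properties of the Poisson process and the law of
large numbers suffice.

The ingredients have precedents. The closest is \cite{FR}, where the walks are
parametrized by position plus time, which is the reading of our stopwatch. In
\cite[Section 5.2]{FR}, for the critical scaling limit, the walks are generated
by one Poisson process per level, and each walk leaves a level at the first mark
it meets. The displayed rule is the counterpart of that jump rule. The
simplification here is to drive the cars themselves by such marks and to
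prove the rule directly for the final positions. Pausing a Poisson clock is a
standard device \cite[Chapter 6]{EK}. Section \ref{S5} uses Lindley's recursion
\cite{Li} and Loynes's idea of a monotone limit from the far left \cite{Lo}.
Lemma \ref{swap} is the known one-step form of Burke's theorem; see Bal\'azs,
Cator and Sepp\"al\"ainen \cite[Lemma 4.1]{BCS}. All that we need of these is
proved below.

Section \ref{S2} states the results. Section \ref{S3} constructs the
trajectories and Section \ref{S4} proves the first-mark rule. Section \ref{S5}
finds the law of the total delay and Section \ref{S6} completes the proofs. The
relation with the queue is recovered in Section \ref{S7}.

\section{Definition of the model and results}
\label{S2}

Write $\Exp(\alpha)$ for the exponential law of rate $\alpha$. Let
$\by=(y_i;\,i\in\Z)$ be a Poisson process of rate $\lambda>0$ on $\R$, labelled
increasingly with $y_0<0<y_1$, and put $g_i:=y_i-y_{i-1}$. The variables $-y_0$,
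$y_1$ and $g_i$, $i\ne1$, are independent $\Exp(\lambda)$.

Car $i$ has a right-continuous speed $v_i(t)\in\{0,1\}$, with $v_i(0)=0$, and
position $\pi_i(t)=y_i-\int_0^t v_i(u)\,du$. It is \emph{blocked} when
$\pi_i(t)=\pi_{i-1}(t)$. A blocked car is at rest. An unblocked car at rest
starts at rate $1$, and then moves until it is blocked again.

\begin{proposition}\label{exist}
For every $\lambda>0$ there is a version $\Pi=(\pi_i;\,i\in\Z)$ of this process
whose law, as a set of trajectories, is invariant under translations of space.
\end{proposition}

The last stopping instant, the \emph{total delay} and the \emph{final relative
position} of car $i$, all possibly infinite a priori, are
\[
  t_i:=\sup\{t:\ v_i(t)=0\},\qquad
  D_i:=\int_0^\infty(1-v_i(t))\,dt,\qquad s_i:=y_i+D_i .
\]

\begin{proposition}\label{finite}
If $\lambda<1$, then almost surely every car stops finitely often and has
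$t_i<\infty$.
\end{proposition}

\begin{proposition}\label{poisson}
If $\lambda<1$, then the set $S:=\{s_i;\,i\in\Z\}$ is a Poisson process of rate
$\lambda$, and $\pi_i(t)-\pi_{i-1}(t)=s_i-s_{i-1}$ for $t\ge t_i\vee t_{i-1}$.
\end{proposition}

For $y<y_i$ let $r_i(y)$ be the last time car $i$ is at $y$. The time from which
the cars passing $y$ never stop again is
\[
  T(y):=\inf\{r_i(y):\ y_i>y \text{ and } t_m\le r_m(y)\text{ for all }m\ge i\}.
\]

\begin{proposition}\label{free}
If $\lambda<1$, then almost surely $T(y)<\infty$ for all $y\in\R$.
\end{proposition}

These are the four results of \cite[Section 2]{CFP}. The formula for $T(y)$
printed there has $t_i$ in place of $t_m$. Since $r_i(y)\le r_m(y)$, that
condition is weaker, so Proposition \ref{free} covers it too.

\section{Construction of trajectories}
\label{S3}

Let $\omega_i$, $i\in\Z$, be Poisson processes of rate $1$ on $(0,\infty)$,
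independent of one another and of $\by$. The \emph{marks} and the
\emph{stopwatch} of car $i$ are
\[
  M_i:=y_i+\omega_i,\qquad x_i(t):=\pi_i(t)+t .
\]
The stopwatch starts at $y_i$, has slope $1$ while the car rests and $0$ while
it moves, and increases to $s_i$. Car $i$ is blocked exactly when
$x_i=x_{i-1}$. We drive the cars by the following rule.
\begin{itemize}
\item[(R)] A car at rest starts as soon as it is unblocked and its stopwatch
shows one of its marks. A moving car stops as soon as it is blocked.
\end{itemize}
Successive starts use distinct marks, and $x_i(t)\le y_i+t$, so there are
finitely many starts in bounded time. Hence (R) determines $\pi_i$ from $y_i$,
$M_i$ and $\pi_{i-1}$. We have $\pi_i\ge\pi_{i-1}$, strictly so while car $i$
moves. A car gains ground on the car ahead only while the latter rests, and
therefore
\begin{equation}\label{where}
  \text{car $i$ rests only at $y_i$ or at a place where car $i-1$ has rested.}
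\end{equation}

For $k\in\Z$, \emph{system $k$} consists of the cars $i\ge k$ alone, so that car
$k$ is never blocked. Rule (R) constructs it one car at a time. We give its
quantities a superscript $k$ and set $\pi^k_{k-1}\equiv s^k_{k-1}:=-\infty$.

\begin{proof}[Proof of Proposition \ref{exist}]
Let $z<y_i$. Until car $i$ reaches $z$, replacing $\pi_{i-1}$ by
$\pi_{i-1}\vee z$ does not change whether it is blocked. So $\pi_i\vee z$
depends on the car ahead only through $\pi_{i-1}\vee z$. For $z=y_{k-1}$ we have
$\pi_{k-1}\vee z\equiv z$, whether car $k-1$ is present or not. By induction on
$i$,
\begin{equation}\label{local}
  \pi_i^l\vee y_{k-1}=\pi_i^k\vee y_{k-1},\qquad l\le k\le i .
\end{equation}
Speeds are at most $1$, so the restriction of $\pi_i^k$ to $[0,t]$ does not
depend on $k$ once $y_{k-1}<y_i-t$. Thus $\pi_i:=\lim_{k\to-\infty}\pi_i^k$
exists, obeys (R), and is a function of $(y_j,\omega_j)_{j\le i}$. The
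construction commutes with translations and with shifts of the labels, so $\Pi$
inherits stationarity from the marked Poisson process $\{(y_i,\omega_i)\}$.

It remains to check that cars start at rate $1$. Condition on $\by$ and on
$(\omega_j)_{j\ne i}$; this fixes $\pi_{i-1}$. A wait of car $i$ begins at time
$0$, or when car $i-1$ ceases to block it. Let $u$ be the reading of the
stopwatch when the $n$th wait begins, with $u=\infty$ if there is no such wait.
Until the stopwatch exceeds a given value $c$, the motion uses only the marks
up to $c$. Hence $u$ is a stopping time for $M_i$. The length of the wait is the
distance from $u$ to the next mark. By the strong Markov property it is
$\Exp(1)$ given the past, as required.
\end{proof}

By \eqref{where}, cars of system $k$ rest only in $[y_k,\infty)$. Letting
$l\to-\infty$ in \eqref{local}, we see that $D_i^k$ is the time that car $i$ of
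$\Pi$ spends at rest to the right of $y_{k-1}$. Consequently
\begin{equation}\label{mono}
  D_i^k\uparrow D_i\qquad\text{as }k\to-\infty .
\end{equation}

\section{Final positions}
\label{S4}

This section applies both to $\Pi$ and to each system $k$.

\begin{lemma}[First-mark rule]\label{mark}
\leavevmode
\begin{itemize}
\item[(a)] If $s_i<\infty$, then car $i$ stops finitely often, $t_i<\infty$,
$s_i\in M_i$, and $\pi_i(t)=s_i-t$ for $t\ge t_i$.
\item[(b)] If $s_{i-1}<\infty$, then $s_i=\min\{p\in M_i:\ p>s_{i-1}\}<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each start uses a new mark in the bounded interval $(y_i,s_i]$, and each
rest ends because $D_i<\infty$. So there is a last start, after which the car
moves forever and its stopwatch stays on a mark.

(b) Let $p$ be the minimum. If $x_i$ ever reaches $p$, the car is then unblocked,
since $x_{i-1}\le s_{i-1}<p$ at all times. It starts, and for the same reason it
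is never blocked again. Hence $s_i\le p$. By (a), $s_i$ is a mark, and for large
$t$ car $i$ is moving, so that $s_i=x_i(t)>x_{i-1}(t)=s_{i-1}$. Hence
$s_i\ge p$.
\end{proof}

Suppose that $s_{i-1}<\infty$ almost surely; in system $k$ this holds for all
$i\ge k$ by induction. Then (b) reads
\begin{equation}\label{rec}
  s_i=(y_i\vee s_{i-1})+\sigma_i ,
\end{equation}
where $\sigma_i$ is the distance from $(s_{i-1}-y_i)^+$ to the next point of
$\omega_i$. Let $\F_i$ be generated by $\by$ and $(\omega_j)_{j\le i}$. The point
$(s_{i-1}-y_i)^+$ is $\F_{i-1}$-measurable and $\omega_i$ is independent of
$\F_{i-1}$, so
\begin{equation}\label{fresh}
  \text{$\sigma_i$ is $\Exp(1)$, $\F_i$-measurable and independent of
  $\F_{i-1}$.}
\end{equation}
If car $i-1$ is present, subtracting $y_i$ or $s_{i-1}$ from \eqref{rec} gives
\begin{equation}\label{pair}
  D_i=(D_{i-1}-g_i)^++\sigma_i,\qquad
  h_i:=s_i-s_{i-1}=(g_i-D_{i-1})^++\sigma_i .
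\end{equation}

\section{Law of the total delay}
\label{S5}

From now on $\lambda<1$.

\begin{lemma}\label{swap}
Let $D\sim\Exp(1-\lambda)$, $g\sim\Exp(\lambda)$ and $\sigma\sim\Exp(1)$ be
independent. Then $\big((D-g)^++\sigma,\ (g-D)^++\sigma\big)$ has the law of
$(D,g)$.
\end{lemma}

\begin{proof}
The pair $(D\wedge g,\,D-g)$ has density
$e^{-m}\cdot\lambda(1-\lambda)e^{-(1-\lambda)z^+-\lambda(-z)^+}$ at
$(m,z)\in(0,\infty)\times\R$. So $D\wedge g$, like $\sigma$, is $\Exp(1)$ and
independent of $D-g$. Replacing $\sigma$ by $D\wedge g$ therefore preserves the
law of the pair in the statement, and it turns that pair into $(D,g)$.
\end{proof}

Let $a_n\sim\Exp(\lambda)$ and $b_n\sim\Exp(1)$, $n\ge1$, be independent. For
$w\in[0,\infty)$ define
\[
  U_0(w):=w,\qquad U_n(w):=(U_{n-1}(w)-a_n)^++b_n .
\]
Almost surely, for every $w$,
\begin{equation}\label{often}
  U_{n-1}(w)<a_n\quad\text{for infinitely many }n .
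\end{equation}
Indeed, otherwise the nonnegative sequence $U_n(w)$ would eventually have
increments $b_n-a_n$, whose partial sums tend to $-\infty$ by the law of large
numbers.

\begin{lemma}\label{delay}
For $i\le0$ the total delay $D_i$ is $\Exp(1-\lambda)$.
\end{lemma}

\begin{proof}
Let $W\sim\Exp(1-\lambda)$ be independent of the $a_n$ and $b_n$. By Lemma
\ref{swap}, every $U_n(W)$ is $\Exp(1-\lambda)$. We have $U_n(0)\le U_n(W)$, so
the two sequences coincide from the first $n$ with $U_{n-1}(W)<a_n$. By
\eqref{often}, $U_n(0)$ therefore converges in law to $\Exp(1-\lambda)$.

For $k\le i\le0$, \eqref{rec}--\eqref{pair} applied to system $k$ show that
$D_i^k$ has the law of $U_{i-k+1}(0)$. Now use \eqref{mono}.
\end{proof}

\section{Free flow in the stationary process}
\label{S6}

\begin{proof}[Proof of Proposition \ref{finite}]
By Lemma \ref{delay}, almost surely $s_i<\infty$ for $i\le0$. Lemma
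\ref{mark}(b) extends this to all $i$, and Lemma \ref{mark}(a) gives the claim.
\end{proof}

In particular \eqref{rec}--\eqref{pair} hold in $\Pi$ for every $i$.

\begin{proof}[Proof of Proposition \ref{poisson}]
The formula for $\pi_i-\pi_{i-1}$ follows from Lemma \ref{mark}(a).

Fix $k<0$. The delay $D_k$ is a function of $(g_j,\omega_j)_{j\le k}$. Together
with \eqref{fresh}, this shows that
\[
  y_0,\ D_k,\ g_{k+1},\ \sigma_{k+1},\ \dots,\ g_0,\ \sigma_0
\]
are independent, and $D_k\sim\Exp(1-\lambda)$ by Lemma \ref{delay}. For
$j=k+1,\dots,0$ in turn, replace $D_{j-1},g_j,\sigma_j$ in this list by
$h_j,D_j$. By \eqref{pair} and Lemma \ref{swap}, the list stays independent,
with $h_j\sim\Exp(\lambda)$ and $D_j\sim\Exp(1-\lambda)$. As $k$ is arbitrary,
the gaps $h_0,h_{-1},\dots$ are independent $\Exp(\lambda)$ variables,
independent of $s_0=y_0+D_0$.

Thus, given $s_0$, the set $S\cap(-\infty,s_0)$ is Poisson of rate $\lambda$ on
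that half-line. Complete it by a conditionally independent Poisson process of
rate $\lambda$ on $[s_0,\infty)$. The result is a Poisson process $P$ on $\R$
that agrees with $S$ to the left of $s_0$. For a bounded interval $I$, the sets
$(S+L)\cap I$ and $(P+L)\cap I$ are then equal with probability tending to $1$
as $L\to\infty$. Both $S$ and $P$ are stationary, so neither law depends on
$L$. Hence $S\cap I$ and $P\cap I$ have the same law for every $I$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{free}]
Apply \eqref{often} with $w=D_1$, $a_n=g_{n+1}$ and $b_n=\sigma_{n+1}$. Almost
surely there are arbitrarily large $j$ with $D_{j-1}<g_j$, that is,
$s_{j-1}<y_j$. Given $y$, choose such a $j$ with $y_j>y$. Car $j$ is never
blocked, because $x_{j-1}\le s_{j-1}<y_j\le x_j$. By \eqref{where}, the cars
$m\ge j$ rest only in $[y_j,\infty)$. So $t_m<r_m(y)<\infty$ for all $m\ge j$,
and $T(y)\le r_j(y)$.
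\end{proof}

\section{Final remarks}
\label{S7}

No queue was needed above, but the one in \cite{CFP} can be read off
\eqref{rec}. This also gives the extension to ergodic initial positions noted
at the end of that paper. Let $\by$ be any simple stationary ergodic point
process of intensity $\lambda\in(0,1)$. Sections \ref{S3} and \ref{S4} apply
unchanged. We claim that all $s_i$ are finite, that the $\sigma_i$ are
independent $\Exp(1)$ variables independent of $\by$, and that almost surely
\begin{equation}\label{loynes}
  s_i=\sup_{j\le i}\,(y_j+\sigma_j+\dots+\sigma_i).
\end{equation}
The right side is Loynes's expression \cite{Lo} for the departure times of the
stationary first-in first-out queue with arrival times $y_i$ and service times
$\sigma_i$. For Poisson $\by$ this is the $M/M/1$ queue.

To prove the claim, take independent $\Exp(1)$ variables $(b_j;\,j\in\Z)$,
independent of $\by$, and put
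$\tilde s_i^k:=\max_{k\le j\le i}(y_j+b_j+\dots+b_i)$. By \eqref{rec} and
\eqref{fresh}, $(\by,(s_i^k)_{i\ge k})$ and $(\by,(\tilde s_i^k)_{i\ge k})$ have
the same law. Let $k\to-\infty$. By \eqref{mono}, $(\by,s)$ has the law of
$(\by,\tilde s)$, where $\tilde s_i:=\sup_k\tilde s_i^k$. This supremum is
finite: as $j\to-\infty$, the ergodic theorem gives $y_j/|j|\to-1/\lambda<-1$,
while $(b_j+\dots+b_i)/|j|\to1$. Finally,
$b_i=\tilde s_i-(y_i\vee\tilde s_{i-1})$ is the same function of
$(\by,\tilde s)$ as $\sigma_i$ is of $(\by,s)$. So $(\by,s,\sigma)$ and
$(\by,\tilde s,b)$ have the same law, which proves the claim.

In this language, Lemma \ref{delay} is the classical exponential law of the
sojourn time in the $M/M/1$ queue. The restriction $i\le0$ there comes from
the labelling: the gap $g_1$ covers the origin and is not exponential.

\end{document}
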